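# Sparse and Low-Rank Matrix Decomposition by Proximal ADMM: Worst-Case Kurdyka–Łojasiewicz Exponents and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly the proximal alternating direction method of multipliers (PADMM) can converge when it splits an $n\times n$ matrix into a part of rank at most $r$, a sparse part, and a remainder with a quadratic penalty. Each term of this model has Kurdyka–Łojasiewicz (KŁ) exponent $1/2$. We prove that the worst-case exponent of the model itself is $1-2^{-\Theta(nr)}$ for $2\le r\le n^{1-\varepsilon}$ and fixed $\varepsilon>0$. The upper bound improves the known estimate $1-2^{-O(n^2)}$ for rank-constrained least squares. The lower bound holds at exact decompositions of matrices with small integer entries. In contrast, the worst exponent at exact decompositions of rank one is $3/4$ for every $n\ge3$. On our instances the error of PADMM after $k$ iterations has the exact order $k^{-1/(2M-2)}$, where $M=2^{\Theta(nr)}$. This holds for every dual step size $\beta\in(0,2)$ and almost every starting point near the solution.

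**Keywords** Proximal ADMM · Kurdyka–Łojasiewicz exponent · Sparse and low-rank decomposition · Matrix completion · Convergence rates

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and integers $r\ge1$, $s\ge0$, we study the problem

$$\min_{X_1,X_2,Y}\ f_1(X_1)+f_2(X_2)+h(Y)\quad\text{s.t.}\quad X_1+X_2+Y=A. \tag{1}$$

Here $f_1$ and $f_2$ are the indicator functions of $\{\operatorname{rank}\le r\}$ and $\{\|\cdot\|_0\le s\}$, and $h$ is a nonnegative quadratic form. The choice $h(Y)=\frac12\|Y\|^2$ gives robust principal component analysis. The choice $h(Y)=\sum_i\|Y_{i+1}-Y_i\|^2$, where $Y_i$ is the $i$th column, gives the model of Yashtini [18, Sect. 6]. Eliminating $Y$ leaves the objective

$$F(X_1,X_2)=f_1(X_1)+f_2(X_2)+h(A-X_1-X_2).$$

We call a zero of $F$ an *exact decomposition*.

With $R=X_1+X_2+Y-A$, the augmented Lagrangian is $\mathcal L^\alpha=f_1(X_1)+f_2(X_2)+h(Y)+\langle Z,R\rangle+\frac\alpha2\|R\|^2$. The PADMM iteration is

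$$\begin{aligned}
X_1^{k+1}&\in\arg\min_X\ \mathcal L^\alpha(X,X_2^k,Y^k,Z^k)+\tfrac{q_1}2\|X-X_1^k\|^2,\\
X_2^{k+1}&\in\arg\min_X\ \mathcal L^\alpha(X_1^{k+1},X,Y^k,Z^k)+\tfrac{q_2}2\|X-X_2^k\|^2,\\
Y^{k+1}&=\arg\min_Y\ \mathcal L^\alpha(X_1^{k+1},X_2^{k+1},Y,Z^k),\\
Z^{k+1}&=Z^k+\alpha\beta R^{k+1}.
\end{aligned}\tag{2}$$

Nonconvex PADMM with $\beta\in(0,2)$ is analyzed in [4,11,18]. The rates in [18] depend on the KŁ exponent $\theta$ of a modified augmented Lagrangian. Convergence is linear if $\theta\le1/2$, and the error is $O(k^{-(1-\theta)/(2\theta-1)})$ otherwise. That paper notes that $f_1$, $f_2$ and $h$ each have exponent $1/2$, and leaves the computation of $\theta$ to future work. We ask how large $\theta$ can be for (1), and whether the iterates are then really as slow as the bound allows.

Under incoherence and sparsity conditions, the components can be recovered by convex programming [6,7] or by linearly convergent nonconvex methods [15]. Without such conditions a best approximation need not exist [17]. Li and Pong [13] obtained the exponent $1/2$ for many sparse least squares models. Lin et al. [14] derived ADMM rates from the exponent of the original objective, and Elhishi et al. [9] studied worst-case exponents for deep matrix factorization. The closest result is due to Yu, Li and Pong [19]. For rank-constrained least squares, which is the case $s=0$ of (1), they obtained an exponent $1-1/(4\cdot9^\kappa)$ with $\kappa$ of order $n^2$. We know of no earlier lower bound showing that an exponential dependence on the dimension is necessary for this problem.

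Our contributions are the following.

- The function $F$ always has exponent $1-1/(4\cdot9^{2nr-1})$ (Theorem 1).
- For $r=1$, it has exponent $3/4$ at every exact decomposition, and this is optimal (Theorem 2).
- For $2\le r\le n^{1-\varepsilon}$, there are exact decompositions whose least exponent is $1-2^{-\Omega(nr)}$ (Theorem 3).
- On these instances, PADMM converges at precisely the corresponding sublinear rate from almost every nearby starting point (Theorem 4).

The upper bound rests on the effective gradient inequality of D'Acunto and Kurdyka [8]. The lower bound realizes a chain of squarings, a classical source of large Łojasiewicz exponents [12], inside (1). Encoding polynomial equations by rank conditions is also classical [5]. The difficulty is to fit order $nr$ squarings into only $n$ rows and columns. For this we adapt Strassen's idea [16] that one product of $m\times m$ matrices yields order $m^2$ independent products up to higher-order terms, and we connect these products by Beneš networks [3].

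Section 2 fixes notation and recalls the tools we use. Section 3 relates the augmented Lagrangian to $F$. Sections 4 and 5 treat the exponents and the convergence rates. Section 6 gives two applications, and Sect. 7 lists the cases that remain open.

## 2 Notation and Preliminaries

Matrices carry the Frobenius norm. For a set $S$ of positions, $E_S$ is the space of matrices supported in $S$, and $P_S$ is the orthogonal projection onto it. The all-ones vector is $\mathbf 1$, and $\Delta u^{k+1}=u^{k+1}-u^k$. We write $a\lesssim b$ if $a\le Cb$, where $C$ does not depend on the point or iteration considered. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

The symbol $\partial$ denotes the limiting subdifferential. All functions below have closed domains and are continuous on them.

**Definition 1** A function $G$ has *exponent* $\theta\in[0,1)$ at $\bar x\in\operatorname{dom}G$ if

$$(G(x)-G(\bar x))^\theta\lesssim\operatorname{dist}(0,\partial G(x))$$

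for all $x\in\operatorname{dom}G$ near $\bar x$ with $G(x)>G(\bar x)$. The exponent is *exactly* $\theta$ if no smaller number has this property.

We use three known facts.

**F1** [8]. If $p$ is a real polynomial of degree at most $4$ in $N$ variables, then near any $\bar x$ we have $|p(x)-p(\bar x)|^\theta\lesssim\|\nabla p(x)\|$ with $\theta=1-1/(4\cdot9^{N-1})$.

**F2** [1,2,10]. Let $G$ have exponent $\theta\in(1/2,1)$ throughout its domain. Let $\{x^k\}\subset\operatorname{dom}G$ be bounded, with $\|\Delta x^{k+1}\|^2\lesssim G(x^k)-G(x^{k+1})$ and $\operatorname{dist}(0,\partial G(x^{k+1}))\lesssim\|\Delta x^{k+1}\|$. Then $x^k$ converges to a critical point with error $O(k^{-(1-\theta)/(2\theta-1)})$.

**F3** [3]. Every permutation of a product of $q$ finite sets is a composition of $2q-1$ permutations that change only the coordinate $1,2,\dots,q,\dots,2,1$, respectively. (For $q=2$ this is König's edge-coloring theorem, and the general case follows by induction.)

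**Lemma 1** (Normal form) *Let $G(t,w)$ be analytic near $0$ with $G\asymp\|w\|^2+g_0(t)$, where $g_0\ge0$ and $g_0(0)=0$. After an analytic change of $w$ depending on $t$, we have $G=\|w\|^2+g(t)$ with $g$ analytic and $g\asymp g_0$. If $t$ is scalar and $g_0=t^{2M}$, a further change of $t$ gives $G=\|w\|^2+t^{2M}$. The exponent at $0$ is then exactly $1-1/(2M)$.*

**Proof** The function $G(0,\cdot)$ has a nondegenerate minimum at $0$. The Morse lemma with parameters gives the first form, where $g(t)$ is the minimum of $G(t,\cdot)$ over a small ball. Hence $g\asymp g_0$. In the scalar case, $g=t^{2M}g_1(t)$ with $g_1(0)>0$, and we take $tg_1(t)^{1/(2M)}$ as the new coordinate. The exponent follows from $\|\nabla G\|\asymp\|w\|+|t|^{2M-1}$. □

## 3 Properties Based on the Augmented Lagrangian

Our assumptions are as follows.

A1. $h(Y)=\frac12\langle Y,HY\rangle$, where $H$ is a self-adjoint positive semidefinite operator of norm $L_h$.

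A2. The kernel of $H$ is either $\{0\}$ or $\mathcal K=\{v\mathbf 1^T:v\in\mathbb R^n\}$.

A3. $q_1,q_2>0$, $\beta\in(0,2)$, and $\alpha\rho>\sqrt{2\beta}\,L_h$, where $\rho=1-|1-\beta|$.

Both choices of $h$ in Sect. 1 satisfy A1 and A2. The parameter condition of [18] for (2) implies A3. Fix $\epsilon_0>1$ with $\alpha^2\rho^2>2\epsilon_0\beta L_h^2$, and put $\gamma=\epsilon_0\alpha\beta|1-\beta|/\rho$. For $\omega=(X_1,X_2,R)$ define

$$\Psi(\omega)=F(X_1,X_2)+Q(R),\qquad Q(R)=\big((\beta-\tfrac12)\alpha+\gamma\big)\|R\|^2-h(R).$$

**Lemma 2** (Descent and subgradient bound) *Let A1 and A3 hold. Then $Q$ is positive definite. For $k\ge1$, the iterate $u^k=(X_1^k,X_2^k,Y^k,Z^k)$ is a fixed affine function of $\omega^k$, and*

$$\|\Delta\omega^{k+1}\|^2\lesssim\Psi(\omega^k)-\Psi(\omega^{k+1}),\qquad \|R^k\|+\operatorname{dist}(0,\partial\Psi(\omega^{k+1}))\lesssim\|\Delta\omega^{k+1}\|. \tag{3}$$

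**Proof** We have $(\beta-\frac12)\alpha+\gamma\ge\alpha/2$, since $\gamma\ge\alpha(1-\beta)$ when $\beta<1$. Also $\alpha>L_h$, since $\rho^2\le\beta$. Thus $Q$ is positive definite.

The $Y$ step gives $HY^{k+1}+Z^k+\alpha R^{k+1}=0$. Hence, for $k\ge1$,

$$Z^k=-HY^k-(1-\beta)\alpha R^k,\qquad R^{k+1}=(1-\beta)R^k-\alpha^{-1}H\Delta Y^{k+1}. \tag{4}$$

The first identity proves the affine dependence and gives $\Psi(\omega^k)=\mathcal L^\alpha(u^k)+\gamma\|R^k\|^2$. The second identity and the convexity of $\|\cdot\|^2$ give

$$\|R^{k+1}\|^2\le(1-\rho)\|R^k\|^2+\frac{L_h^2}{\alpha^2\rho}\|\Delta Y^{k+1}\|^2.$$

Since the $Y$ subproblem is $\alpha$-strongly convex, the four updates yield

$$\mathcal L^\alpha(u^k)-\mathcal L^\alpha(u^{k+1})\ge\sum_{i=1}^2\frac{q_i}2\|\Delta X_i^{k+1}\|^2+\frac\alpha2\|\Delta Y^{k+1}\|^2-\alpha\beta\|R^{k+1}\|^2.$$

Multiplying the former inequality by $\epsilon_0\alpha\beta/\rho$ and combining, we get

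$$\Psi(\omega^k)-\Psi(\omega^{k+1})\ge\sum_{i=1}^2\frac{q_i}2\|\Delta X_i^{k+1}\|^2+\Big(\frac\alpha2-\frac{\epsilon_0\beta L_h^2}{\alpha\rho^2}\Big)\|\Delta Y^{k+1}\|^2.$$

This proves the first part of (3).

By (4), $\|R^k\|+\|R^{k+1}\|\lesssim\|\Delta\omega^{k+1}\|$ and

$$Z^k=-H(A-X_1^{k+1}-X_2^{k+1})+O(\|\Delta\omega^{k+1}\|).$$

By optimality in the $X_i$ step, $\partial f_i(X_i^{k+1})$ contains an element $-Z^k+O(\|\Delta\omega^{k+1}\|)$. Adding the gradient of the smooth part of $\Psi$ proves the second part. □

**Remark 1** For (2), the modified augmented Lagrangian of [18] is $\bar{\mathcal L}=\mathcal L^\alpha+\gamma(\alpha\beta)^{-2}\|Z-Z'\|^2$. Put $\tilde Z=Z+H(A-X_1-X_2)+\frac12(H+\alpha I)R$. In the affine coordinates $(X_1,X_2,R,\tilde Z,Z-Z')$,

$$\bar{\mathcal L}=F(X_1,X_2)+\langle\tilde Z,R\rangle+\gamma(\alpha\beta)^{-2}\|Z-Z'\|^2.$$

This is a separable sum of $F$ and a quadratic form. Therefore $\bar{\mathcal L}$ and $F$ have the same exponents in $[1/2,1)$ at corresponding critical points. The same is true of $\Psi$ and $F$.

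## 4 KŁ Exponents

### 4.1 Upper bounds

For a set $S$ of positions, let $\Pi_S$ be the orthogonal projection onto $(H^{1/2}E_S)^\perp$. Define

$$\varphi_S(X)=\tfrac12\|\Pi_SH^{1/2}(A-X)\|^2,\qquad p_S(U,V)=\varphi_S(UV^T),\quad U,V\in\mathbb R^{n\times r}.$$

**Lemma 3** (Reduction to a quartic) *Let A1 hold, $\bar X=(\bar X_1,\bar X_2)\in\operatorname{dom}F$ and $\theta\in[1/2,1)$. Suppose that for every $S\supseteq\operatorname{supp}\bar X_2$ we have $|p_S-\varphi_S(\bar X_1)|^\theta\lesssim\|\nabla p_S\|$ near each $(\bar U,\bar V)$ with $\bar U\bar V^T=\bar X_1$. Then $F$ has exponent $\theta$ at $\bar X$.*

**Proof** There are finitely many supports, so we may consider only points $X$ near $\bar X$ with $\operatorname{supp}X_2$ equal to a fixed $S\supseteq\operatorname{supp}\bar X_2$. Let $G=H^{1/2}(A-X_1-X_2)$ and $\xi\in\partial F(X)$. We may assume $\|\xi\|\le1$. Then $\xi_i=-H^{1/2}G+N_i$ with $N_i\in\partial f_i(X_i)$, and

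$$N_1X_1^T=0,\qquad X_1^TN_1=0,\qquad (N_2)_{ij}(X_2)_{ij}=0\ \text{ for all }i,j.$$

For Fréchet normals, these identities follow from the invariance of the constraint sets under matrix multiplication and entrywise scaling, respectively. They persist in the limit.

Thus $\|P_SH^{1/2}G\|\le\|\xi\|$. The kernel of $P_SH^{1/2}$ is the range of $\Pi_S$, so

$$\|(I-\Pi_S)G\|\lesssim\|\xi\|. \tag{5}$$

If $(I-\Pi_S)G\ne0$ at $\bar X$, then $\|\xi\|\gtrsim1$ nearby and we are done. Otherwise, the identity $F=\varphi_S(X_1)+\frac12\|(I-\Pi_S)G\|^2$ gives

$$F(X)-F(\bar X)\le|\varphi_S(X_1)-\varphi_S(\bar X_1)|+O(\|\xi\|^2). \tag{6}$$

Factor $X_1=UV^T$ by a singular value decomposition, giving the square roots of the singular values to each factor. The factors are bounded, $N_1V=0$ and $U^TN_1=0$. By (5), $\nabla\varphi_S(X_1)=-N_1+O(\|\xi\|)$, and hence $\|\nabla p_S(U,V)\|\lesssim\|\xi\|$.

As $X_1\to\bar X_1$, the pair $(U,V)$ approaches a compact set of factorizations of $\bar X_1$. Cover this set by finitely many neighborhoods from the hypothesis. The right side of (6) is then $O(\|\xi\|^{1/\theta})$. □

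**Theorem 1** *Under A1, for all $A$, $r$ and $s$, the function $F$ has exponent $1-1/(4\cdot9^{2nr-1})$ at every point of its domain.*

**Proof** Each $p_S$ is a polynomial of degree at most $4$ in $2nr$ variables. Apply F1 and Lemma 3. □

### 4.2 Bilinear systems and rank one

**Definition 2** A *bilinear system* of rank $r$ and size $N$ consists of at most $N$ vectors $u_i\in\mathbb R^r$, at most $N$ vectors $v_j\in\mathbb R^r$, base values $u_i^*,v_j^*$, and a set $\mathcal E$ of pairs $(i,j)$. Some coordinates of the vectors are *frozen* at their base values. The others are *free*, and $x$ denotes their deviation from the base values. The *residual* is

$$\Phi(x)=\big(\langle u_i,v_j\rangle-\langle u_i^*,v_j^*\rangle\big)_{(i,j)\in\mathcal E}.$$

The system has *order* $M$ if $\|\Phi\|\asymp\|w\|+|t|^M$ in some analytic coordinates $(t,w)$ centered at $x=0$, with $t$ scalar.

Appending frozen zero coordinates increases the rank without changing $\Phi$.

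**Lemma 4** (Embedding) *Let A1 and A2 hold, and take a bilinear system with $r+N+1\le n$. There are $A$, $s$ and an exact decomposition $A=X_1^*+X_2^*$ with the following properties.*

(i) *$\operatorname{rank}X_1^*=r$, $\|X_2^*\|_0=s$, and $X_2^*$ is supported in $r+N$ rows and $r+N$ columns.*

(ii) *Near this point, $\operatorname{dom}F$ is an analytic manifold with coordinates $(x,w,c)$, in which $F$ is independent of $c$ and $F\asymp\|\Phi(x)\|^2+\|w\|^2$. The variable $c$ is absent if $\ker H=\{0\}$.*

**Proof** Suppose first that $\ker H=\{0\}$. Add frozen zero vectors until there are $n-r$ vectors of each kind, and add all pairs involving a new vector to $\mathcal E$. Let $U,V$ have rows $u_i^T,v_j^T$. Set

$$X_1^*=\begin{pmatrix}I&V^{*T}\\U^*&U^*V^{*T}\end{pmatrix},\qquad X_1=\begin{pmatrix}G&V^T\\U&UG^{-1}V^T\end{pmatrix}.$$

The second formula, with all entries of $G,U,V$ varying, parametrizes the matrices of rank at most $r$ near $X_1^*$.

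Let $\Omega$ consist of the upper left block, the positions of the frozen coordinates, and the positions in the lower right block that correspond to $\mathcal E$. Let $w'$ collect $G-I$ and the deviations of the frozen coordinates. On $\mathcal E$, the entries of $X_1-X_1^*$ equal $\Phi(x)+O(\|w'\|)$. Therefore

$$\|P_\Omega(X_1-X_1^*)\|\asymp\|\Phi(x)\|+\|w'\|. \tag{7}$$

Let $S$ be the complement of $\Omega$, let $X_2^*$ be its $0$–$1$ indicator matrix, and put $s=|S|$ and $A=X_1^*+X_2^*$. Every feasible $X_2$ near $X_2^*$ has support $S$. We may thus replace $X_2$ by the coordinate $w''=P_S(A-X_1-X_2)$. Since $h\asymp\|\cdot\|^2$, (7) proves (ii) with $w=(w',w'')$.

If $\ker H=\mathcal K$, carry out the same construction for $n\times(n-1)$ matrices, and prepend a zero column to $A,X_1^*,X_2^*$. A nearby matrix of rank at most $r$ has a unique representation

$$X_1=[\,0\ \ X'\,]+X'_{(r)}c\,\mathbf 1^T,\qquad c\in\mathbb R^r,$$

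where $X'$ has rank $r$ and $X'_{(r)}$ consists of its first $r$ columns. Indeed, $X'$ is obtained by subtracting the first column from the others, and $X'_{(r)}$ is a basis of the column space of $X_1$. The last term lies in $\mathcal K$, so it does not affect $F$. As $h$ is positive definite on matrices with zero first column, the preceding argument applies to $X'$. □

**Theorem 2** *Let A1 and A2 hold and $r=1$. Then $F$ has exponent $3/4$ at every exact decomposition. For every $n\ge3$, there is an instance where the exponent is exactly $3/4$.*

**Proof** We verify the hypothesis of Lemma 3 at a factorization $\bar X_1=\bar u\bar v^T$. Since $F(\bar X)=0$, the function $\varphi_S$ is a nonnegative quadratic form in $X-\bar X_1$ with kernel $E_S+\ker H$. Hence $p_S=\frac12\|\Lambda e\|^2\asymp\|e\|^2$, where $\Lambda$ is linear and $e$ is the following vector.

- If $\ker H=\{0\}$, its entries are $u_iv_j-\bar u_i\bar v_j$ for $(i,j)\notin S$. In this case we use $\log(u_i/\bar u_i)$ as a coordinate whenever $\bar u_i\ne0$, and likewise for $v_j$.
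- If $\ker H=\mathcal K$, its entries are $u_i(v_j-v_l)-\bar u_i(\bar v_j-\bar v_l)$ for $(i,j),(i,l)\notin S$. In this case we use $\bar u_i/u_i$ as a coordinate whenever $\bar u_i\ne0$.

Let $x$ denote the resulting coordinates, centered at $(\bar u,\bar v)$. In both cases, every entry of $e$ is a nonvanishing analytic function times two affine functions of $x$, one of which may be constant.

Take any sequence $x\to0$ with $e(x)\ne0$. Pass to a subsequence along which $|\ell(x)|/\|e\|^{1/2}$ has a limit in $[0,\infty]$ for each affine factor $\ell$. Call $\ell$ *small*, *medium* or *large* if the limit is zero, positive and finite, or infinite. Small and medium factors vanish at $0$, so they are linear.

Let $P_1$ project orthogonally onto the span of the gradients of the small factors. Let $P_2$ do the same for the small and medium factors together. Then $\|P_1x\|=o(\|e\|^{1/2})$ and $\|P_2x\|=O(\|e\|^{1/2})$. For $d=\frac12(P_1x+P_2x)$ we obtain

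$$\langle\nabla\ell,d\rangle=(\nu+o(1))\,\ell(x),$$

where $\nu=1,\frac12,0$ for small, medium and large factors, respectively.

An entry of $e$ with one large factor must have a small second factor, since the entry is at most $\|e\|$ in absolute value. An entry with a small factor and no large factor is $o(\|e\|)$. For all other entries, the two values of $\nu$ add up to $1$. Therefore $De(x)d=e+o(\|e\|)$, and

$$\|e\|^2\lesssim\langle\nabla p_S,d\rangle\lesssim\|\nabla p_S\|\,\|e\|^{1/2}.$$

Thus there is no sequence $x\to0$ along which $\|\nabla p_S\|/p_S^{3/4}\to0$, and Lemma 3 applies.

For sharpness, apply Lemma 4 to the system $\Phi=uv$ with two free scalars and zero base values. By Lemma 1, $F=\|w\|^2+g(u,v)$ with $g$ analytic and $g\asymp u^2v^2$. Along $w=0$, $u=v$, the value has order $u^4$ and the gradient is $O(|u|^3)$. □

### 4.3 Lower bounds for rank two and higher

**Lemma 5** (Squaring in rank two) *For every $T\ge1$, there is a bilinear system of rank $2$, size $3T+1$ and order $2^T$.*

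**Proof** For $0\le j<T$, use the vectors $(x_j,0)$, $(1,a_j)$, $(b_j,1)$ of the first kind and $(y_j,1)$, $(y_j',z_j)$ of the second kind. Add the frozen vector $(x_T,0)=(1,0)$ of the first kind. The displayed constants are frozen. The base values are $x_j=b_j=y_j=y_j'=1$ and $a_j=z_j=0$. Choose $\mathcal E$ so that $\Phi=0$ reads

$$x_jy_j=1,\quad y_j+a_j=1,\quad b_jy_j+1=2,\quad y_j'+a_jz_j=1,\quad b_jy_j'+z_j=1,\quad x_{j+1}y_j'=1.$$

At the base point, the Jacobian of these six equations in $(y_j,a_j,b_j,y_j',z_j,x_{j+1})$ is triangular with unit diagonal. Hence $t=1-x_0$, together with the vector $w$ of all residuals except the very last, forms a coordinate system.

Solving the six equations gives $y_j'=1/(x_j(2-x_j))$ and $1-x_{j+1}=(1-x_j)^2$. On $w=0$, the last residual is therefore $t^{2^T}/(1-t^{2^T})$. In general it differs from this value by $O(\|w\|)$. □

In higher rank the squarings will not be exact. The next lemma describes the error terms that can be tolerated.

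**Lemma 6** (Perturbed squaring) *Consider variables $\xi_0,\dots,\xi_{T-1}$, put $\xi_T=0$, and let*

$$e_\tau=\xi_\tau^2+\sum_{(a,b)\in B_\tau}\xi_a\xi_b-\xi_{\tau+1},\qquad0\le\tau<T, \tag{8}$$

*where every $(a,b)\in B_\tau$ satisfies $0\le a,b<T$ and $\max\{a,b\}>\tau$. Then $t=\xi_0$ and $w=(e_0,\dots,e_{T-2})$ are coordinates near $0$, and $\|e\|\asymp\|w\|+|t|^{2^T}$.*

**Proof** The linear part of $e_\tau$ is $-\xi_{\tau+1}$, which proves the first assertion. To find the curve $w=0$, substitute $\xi_\tau=t^{2^\tau}\zeta_\tau$ with $\zeta_0=1$. The equations become

$$\zeta_{\tau+1}=\zeta_\tau^2+\sum_{(a,b)\in B_\tau}t^{2^a+2^b-2^{\tau+1}}\zeta_a\zeta_b,\qquad0\le\tau\le T-2.$$

All exponents of $t$ here are positive. At $t=0$, the system has the solution $\zeta_\tau=1$, with an invertible triangular Jacobian. By the implicit function theorem, $\zeta_\tau=1+O(t)$ along the curve. Since $B_{T-1}$ is empty, $e_{T-1}=t^{2^T}(1+O(t))+O(\|w\|)$. □

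**Lemma 7** (Packing the squarings) *Let $m\ge2$ be a power of two, and let $d,J\ge1$ be integers. There is a bilinear system of rank $5m$, size at most $32dmJ+100dm^{1+1/d}$, and order $2^T$, where $T=Jm^2/4$.*

**Proof** *Step 1: blocks.* Apart from the frozen vectors of Step 2, the $u_i$ are the rows of *row blocks* $\mathsf U$, and the $v_j$ are the columns of *column blocks* $\mathsf V$:

$$\mathsf U=\begin{pmatrix}C_0&C_1&C_2&\delta_{b1}I&\delta_{b2}I\end{pmatrix},\qquad
\mathsf V=\begin{pmatrix}D_0\\ \delta_{a1}I\\ \delta_{a2}I\\-D_1\\-D_2\end{pmatrix}.$$

Here $b,a\in\{1,2\}$ are the *types* of the two blocks, and $\delta$ is the Kronecker symbol. The $m\times m$ matrices $C_i,D_i$ are the *registers* of the blocks. Their base values are zero, and their entries are frozen unless used below. All other entries are frozen. We have

$$\mathsf U\mathsf V=C_0D_0+C_a-D_b, \tag{9}$$

and any entry of this matrix may be included in the residual. A *tie* is a residual that is, up to sign, the difference of two free register entries.

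*Step 2: ties within a block.* Split the binary digits of an index in $\{0,\dots,m-1\}$ into $d$ groups of nearly equal size. Each group takes at most $g=2m^{1/d}$ values. Call two indices *adjacent* if they differ in at most one group.

Each coordinate of $\mathbb R^{5m}$ has an index within one of five slots. For every two distinct coordinates with adjacent indices, add the sum and the difference of their unit vectors as frozen vectors of both kinds. This adds at most $50dgm$ vectors of each kind, shared by all blocks.

Using them, we can tie two register entries in the same row of a row block whenever their column indices are adjacent. Likewise, we can tie two register entries in the same column of a column block whenever their row indices are adjacent.

*Step 3: ties between blocks.* A *relay* is a block whose register $0$ is frozen and whose registers $1$ and $2$ are tied entrywise. By (9), a column relay of type $a$ can be tied to the register $C_a$ of any row block. Similarly, a row relay of type $b$ can be tied to the register $D_b$ of any column block. In particular, any row relay can be tied to any column relay. Thus any two registers numbered $1$ or $2$ can be tied, on a prescribed set of positions, through at most three new relays.

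We can also move the entries of such a register to arbitrary distinct positions of another. Extend the assignment to a permutation of the $m^2$ positions. A position consists of $2d$ groups of digits. By F3, the permutation has $4d-1$ factors, each changing one group.

By Step 2, each factor can be carried out between registers $1$ and $2$ of a new block. We take a row block if the factor changes the column index, and a column block otherwise. Including relays, this *relocation* uses at most $(4d-1)+3\cdot4d=16d-1$ blocks.

*Step 4: products.* Put $\kappa=m/2$, and enumerate $\{0,\dots,T-1\}$ by

$$\tau(i,j,l)=J(\kappa i+j)+l,\qquad0\le i,j<\kappa,\quad0\le l<J.$$

For each stage $l$, take a row block and a column block, both of type $2$. Freeze $C_2$, and tie $C_0$ to $C_1$ and $D_0$ to $D_1$ on the positions used below.

Give entry $(i,j)$ of $D_2$ the name $\xi_{\tau(i,j,l)+1}$, and freeze $\xi_T$. Give the otherwise unused entry $(m-1,m-1)$ of $D_2$ in stage $J-1$ the name $\xi_0$. For fixed $l$, all the variables $\xi_{\tau(i,j,l)}$ now lie in the register $D_2$ of stage $l-1$ modulo $J$. By two relocations, place each $\xi_{\tau(i,j,l)}$ in stage $l$ at

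$$\text{position }(i,\ (i-j)\bmod m)\text{ of }C_1\quad\text{and position }((i-j)\bmod m,\ j)\text{ of }D_1.$$

Finally, include in the residual the entries $(i,j)$ of (9) for this pair of blocks, for $0\le i,j<\kappa$. They equal

$$\sum_{\substack{0\le i',j'<\kappa\\ i'+j'=i+j}}\xi_{\tau(i,j',l)}\,\xi_{\tau(i',j,l)}-\xi_{\tau(i,j,l)+1}$$

when all ties hold. Here the congruence $i'+j'\equiv i+j\pmod m$ is an equality, because both sides lie in $[0,m-2]$. The term $(i',j')=(i,j)$ is $\xi_{\tau(i,j,l)}^2$. Every other term has $i'>i$ or $j'>j$, so one of its factors has index larger than $\tau(i,j,l)$. These residuals therefore have the form (8).

*Step 5: order and size.* Each free entry is connected by ties to exactly one $\xi_\tau$. Let $w'$ collect the differences between the unnamed free entries and their corresponding $\xi_\tau$. Then $(\xi,w')$ are linear coordinates, and $\|\Phi\|\asymp\|w'\|+\|e(\xi)\|$. By Lemma 6, the order is $2^T$. Each stage uses at most $2(16d-1)+2=32d$ blocks of $m$ vectors. Adding the vectors of Step 2 gives the stated size. □

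**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon,\delta\in(0,1)$, $n\ge n_0(\varepsilon,\delta)$ and $2\le r\le n^{1-\varepsilon}$, and let $h$ satisfy A1 and A2. Then there are $A\in\{-3,\dots,3\}^{n\times n}$, a sparsity level $s$, an exact decomposition $A=X_1^*+X_2^*$, and an integer*

$$M\ge2^{c_0\varepsilon\delta nr}$$

*such that $F$ has exponent exactly $1-1/(2M)$ at $(X_1^*,X_2^*)$. Each row and column of $X_2^*$ has at most $\delta n$ nonzero entries.*

**Proof** If $r<10$, use Lemma 5 with $T=\lfloor(\delta n-r-2)/3\rfloor$. Then $T\ge\delta nr/40$ for large $n$.

If $r\ge10$, use Lemma 7 with a power of two $m\in(r/10,r/5]$, with $d=\lceil2/\varepsilon\rceil$, and with $J=\lfloor\delta n/(64dm)\rfloor$. Since $m^{1+1/d}\le n^{1-\varepsilon/2}$, for large $n$ we have $r+1+100dm^{1+1/d}\le\delta n/2$ and

$$T=\frac{Jm^2}4\ge\frac{\delta nm}{512d}\ge\frac{\varepsilon\delta nr}{15360}.$$

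In both cases the size satisfies $r+N+1\le\delta n$. Pad the system to rank $r$ and apply Lemmas 4 and 1, with $M=2^T$. Each base vector has at most two nonzero coordinates, all equal to $\pm1$. This gives the bound on the entries of $A$. □

## 5 Convergence Rates

An exponent by itself bounds the error only from above. We now prove a matching lower bound for the iterates.

**Theorem 4** *Let A1 and A3 hold.*

(i) *Every bounded sequence generated by (2) converges, and its limit $u^\infty$ satisfies*

$$\|u^k-u^\infty\|=O(k^{-1/(D-2)}),\qquad D=4\cdot9^{2nr-1}.$$

(ii) *Let A2 hold, and let the instance come from a system of order $M\ge2$ by Lemma 4, as in Theorem 3. For almost every $u^0$ in a neighborhood of $u^*=(X_1^*,X_2^*,0,0)$, the pair $(X_1^k,X_2^k)$ converges to an exact decomposition, and as $k\to\infty$,*

$$\|X_1^k-X_1^\infty\|\asymp\|u^k-u^\infty\|\asymp k^{-\frac1{2M-2}},\qquad F(X_1^k,X_2^k)\asymp k^{-\frac M{M-1}}.$$

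**Proof** (i) Since $Q$ is positive definite, Theorem 1 shows that $\Psi$ has exponent $1-1/D$ throughout its domain. Apply Lemma 2 and F2.

(ii) *Step 1: local form.* The first two updates in (2) project

$$\frac{q_1X_1^k+\alpha(A-X_2^k-Y^k)-Z^k}{\alpha+q_1}\quad\text{and}\quad\frac{q_2X_2^k+\alpha(A-X_1^{k+1}-Y^k)-Z^k}{\alpha+q_2} \tag{10}$$

onto the respective constraint sets. At $u^*$ these matrices equal $X_1^*$ and $X_2^*$. By Lemma 4(i), both projections are single-valued and analytic nearby. Hence $\omega^{k+1}=\mathcal T(\omega^k)$ for $k\ge1$, where $\mathcal T$ is analytic on the manifold $\operatorname{dom}\Psi$ near its fixed point $\omega^*=(X_1^*,X_2^*,0)$.

By Lemmas 4 and 1, with $R$ included in $w$, there are coordinates $(t,w,c)$ in which

$$\Psi=\|w\|^2+t^{2M}.$$

We measure steps and gradients in these coordinates. Write $\omega_j=\mathcal T^j(\omega^1)$, $\Psi_j=\Psi(\omega_j)$, $a_j=\|w_j\|$ and $b_j=|t_j|^{2M-1}$.

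In these coordinates $\Psi$ is convex, so $\Psi_j-\Psi_{j+1}\le\|\nabla\Psi(\omega_j)\|\,\|\omega_{j+1}-\omega_j\|$. Together with (3) and the Lipschitz continuity of $\nabla\Psi$, this gives

$$\|\omega_{j+1}-\omega_j\|\asymp a_j+b_j,\qquad\Psi_j-\Psi_{j+1}\asymp(a_j+b_j)^2. \tag{11}$$

Since $a_j+b_j\gtrsim\Psi_j^{1-1/(2M)}$, concavity of the $2M$th root yields

$$\|\omega_{j+1}-\omega_j\|\lesssim\Psi_j^{1/(2M)}-\Psi_{j+1}^{1/(2M)}. \tag{12}$$

Thus, for any small $\eta>0$, a sequence starting close enough to $\omega^*$ stays in the coordinate ball of radius $\eta$. It converges by (12), and $\Psi_j\to0$ by (11).

*Step 2: an invariant region.* By convexity and (11), $t_j^{2M}-t_{j+1}^{2M}\lesssim b_j(a_j+b_j)$. Consequently

$$a_{j+1}^2\le a_j^2-c_1(a_j+b_j)^2+c_2b_j(a_j+b_j)$$

for some $c_1,c_2>0$. Using Young's inequality here, and the mean value theorem for $b_j$, we find $\lambda_0\in(0,1)$ and $C>0$, independent of $\eta$, such that

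$$a_{j+1}\le\lambda_0a_j+Cb_j,\qquad|b_{j+1}-b_j|\le C\eta(a_j+b_j). \tag{13}$$

Fix $\lambda\in(\lambda_0,1)$, put $K=C/(\lambda-\lambda_0)$, and take $\eta$ so small that $C\eta(K+1)\le1-\lambda$. If $a_j<Kb_j$, then

$$a_{j+1}<\lambda Kb_j\le Kb_{j+1}.$$

So the region $\{a<Kb\}$ is invariant.

Suppose the sequence enters this region. Then $\Psi_j\asymp t_j^{2M}>0$, and (11) becomes $\Psi_j-\Psi_{j+1}\asymp\Psi_j^{2-1/M}$. In particular $\Psi_{j+1}/\Psi_j\to1$, so the increments of $\Psi_j^{-(1-1/M)}$ eventually lie between two positive constants. Hence

$$\Psi_j\asymp j^{-M/(M-1)},\qquad|t_j|\asymp j^{-1/(2M-2)}.$$

The distance from $\omega_j$ to its limit is at least $|t_j|$, and it is $O(|t_j|)$ by (12). This proves the rate for $u^k$.

By (3) and (11), $\|R\|\lesssim b_j$ at $\omega_j$, so $F\asymp\Psi_j$ for large $j$. Finally, $F(X_1,X_2)=h(X_1-X_1^\infty+X_2-X_2^\infty)$, and $h$ is positive definite on $E_S$, where $S=\operatorname{supp}X_2^*$. Therefore $\|X_2-X_2^\infty\|\lesssim\|X_1-X_1^\infty\|+\sqrt F$. As $\sqrt F+\|R\|=o(|t_j|)$, the rate for $X_1^k$ follows.

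*Step 3: the remaining states form a null set.* Let $W$ be the set of states near $\omega^*$ whose orbits never enter $\{a<Kb\}$. It is relatively closed. On such an orbit, (13) gives $a_{j+1}\le\lambda a_j$. Summing (11) and using $t_j\to0$, we obtain

$$|t_j|+\|w_j\|\lesssim\eta\lambda^j. \tag{14}$$

By (11), $\mathcal T(t,0,c)-(t,0,c)=O(|t|^3)$. The partial derivatives of $\mathcal T-\mathrm{id}$ in $(t,c)$ therefore vanish on $\{t=0,w=0\}$, and are $O(|t|+\|w\|)$ nearby. By (13), the derivative in $w$ of the $w$ component of $\mathcal T$ has norm at most $\lambda_0$ at $\omega^*$. For small $\eta$, its norm is at most $\lambda$ on the whole ball.

Suppose two distinct points of $W$ differ only in $t$. Let $\sigma_j$ and $\pi_j$ be the differences of their orbits in $(t,c)$ and in $w$, so $\pi_0=0$. Estimate (14) holds on the segment joining the two $j$th iterates. The mean value inequality gives

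$$\|\pi_{j+1}\|\le\lambda\|\pi_j\|+C'\eta\lambda^j\|\sigma_j\|,\qquad\|\sigma_{j+1}-\sigma_j\|\le C'\|\pi_j\|+C'\eta\lambda^j\|\sigma_j\|,$$

with $C'$ independent of $\eta$.

As long as $\|\sigma_i\|\le2\|\sigma_0\|$ for $i\le j$, the first inequality gives $\|\pi_j\|\le2C'\eta j\lambda^{j-1}\|\sigma_0\|$. The second then gives $\|\sigma_{j+1}-\sigma_0\|\le C''\eta\|\sigma_0\|$, with $C''$ independent of $j$ and $\eta$. If $C''\eta\le1/2$, induction shows that $\|\sigma_j-\sigma_0\|\le\|\sigma_0\|/2$ for all $j$. The difference of the $t$ coordinates then stays away from zero, which contradicts (14).

Thus every line parallel to the $t$ axis meets $W$ at most once. By Fubini's theorem, $W$ is null.

*Step 4: starting points.* We show that $u^0\mapsto\omega^1$ is a submersion at $u^*$. Prescribe a tangent variation of $(X_1^1,X_2^1,R^1)$, and keep $Y^0$ fixed. The identity

$$(H+\alpha I)R^1=-Z^0-H(A-X_1^1-X_2^1)$$

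determines the variation of $Z^0$. Since $q_2>0$, we can vary $X_2^0$ so that the second matrix in (10) has the variation prescribed for $X_2^1$. Since $q_1>0$, we can then vary $X_1^0$ to do the same for the first matrix. The derivatives of the two projections fix tangent vectors, which proves the claim.

The preimage of $W$ under a submersion is null. Hence Step 2 applies to almost every $u^0$ near $u^*$. □

## 6 Applications

**Rank-constrained least squares and matrix completion.** For a linear map $\mathcal B$, the function $\frac12\|\mathcal BX-b\|^2$ equals $h(A-X)$ plus a constant, with $H=\mathcal B^*\mathcal B$ and a suitable $A$. Theorem 1 with $s=0$ gives the exponent $1-1/(4\cdot9^{2nr-1})$ under the constraint $\operatorname{rank}X\le r$. For fixed rank, this reduces the power of $9$ in [19] from order $n^2$ to order $n$.

Conversely, apply (7) and Lemma 1 to the systems used in Theorem 3. The matrix completion objective

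$$\tfrac12\|P_\Omega(X-X_1^*)\|^2+f_1(X)$$

then has exponent exactly $1-1/(2M)$ at the isolated global minimizer $X_1^*$. So the worst-case exponent of both problems is $1-2^{-\Theta(nr)}$ for $2\le r\le n^{1-\varepsilon}$.

**A small slow instance.** Take $T=10$ in Lemma 5. Lemma 4 produces a $34\times34$ matrix with entries in $\{0,1,2,3\}$ that is the sum of a rank-two matrix and a $0$–$1$ matrix. For either choice of $h$ in Sect. 1 and any parameters satisfying A3, almost every nearby starting point gives

$$F(X_1^k,X_2^k)\asymp k^{-1024/1023},\qquad\|X_1^k-X_1^\infty\|\asymp k^{-1/2046}.$$

The objective decays faster than $1/k$ while the low-rank component barely improves. For $h=\frac12\|\cdot\|^2$, this happens even though the decomposition is locally unique.

## 7 Concluding Remarks

The exponents of the three terms in (1) do not predict the behavior of PADMM. At exact decompositions, the worst exponent is $3/4$ in rank one and is exponentially close to $1$ already in rank two. The sublinear bound of [18] is attained on these instances for all parameters satisfying A3.

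We have not settled two cases. For rank one with a nonzero residual, we have only the upper bound of Theorem 1. For $n^{1-\varepsilon}<r\le n/2$, padding our systems gives $\log M\gtrsim_\varepsilon n^{2-\varepsilon}$, and we do not know whether the order $nr$ is attained when $r$ is proportional to $n$.
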